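# Excluding Short Cycles from 2-factors of Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2-factor is $k$-restricted if all of its cycles have length greater than $k$. We ask which regular graphs have such a 2-factor. For $k=3$, we deduce from Hartvigsen's min-max theorem that every connected $r$-regular graph with $r\ge3$ and fewer than $r$ end-blocks has one, and we show that this bound is sharp. Our main results concern arbitrary $k$. We prove that every regular bipartite graph whose degree is large enough in terms of $k$ has a $k$-restricted 2-factor. Using the recently announced strong thin tree theorem, we prove the same for every $\varepsilon r$-edge-connected $r$-regular graph with $r$ large enough in terms of $k$ and $\varepsilon$. Both results extend to edge weights and to spanning $t$-regular subgraphs, with $t$ even in the second case and the required degree depending also on $t$.

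**Keywords:** 2-factors; regular graphs; girth; polyhedra

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph. A *$t$-factor* is a set of edges that meets every node exactly $t$ times. It is *$k$-restricted* if it contains no cycle of length at most $k$, and *tri-free* if it is 3-restricted. As $k$ grows, the $k$-restricted 2-factors form a hierarchy that leads from 2-factors to Hamilton cycles [9].

Regularity settles the bottom of this hierarchy. For $r\ge2$, an $r$-regular graph has a 2-factor if $r$ is even (Petersen [21]) or if it has no bridge (Bäbler [3]). Regularity does not settle the top: for every $r\ge 3$ there are $r$-regular, $r$-connected graphs with no Hamilton cycle (Meredith [19]). We ask what happens in between. *For a fixed $k$, which regular graphs have a $k$-restricted 2-factor?*

Hartvigsen's min-max theorem [14] makes the first level accessible. Its obstructions are the tri-blossom clusters, and we show that in a regular graph of degree at least 3 they can do harm only through cut nodes. This gives a sharp result for $k=3$ (Theorem 1). In particular, 2-connectivity suffices for $k=3$. It does not suffice for $k=4$ in any odd degree $r\ge3$, or for $k=6$ in any even degree $r\ge4$ (Proposition 1).

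The existence problem is NP-hard for $k=5$ (see [14]), so a similar min-max theorem is not to be expected at the higher levels. Nevertheless, we reach every fixed level in two classes of graphs, once the degree $r$ is large. The first is the class of all regular bipartite graphs (Theorem 2). The second is the class of $\varepsilon r$-edge-connected $r$-regular graphs, for fixed $\varepsilon>0$ (Theorem 3). The required degree does not depend on the number of nodes. Theorem 3 uses the strong thin tree theorem, which is at present a preprint [20]. None of our other results uses it.

### 1.1 Related work

Van den Heuvel and Toft [16] showed that, for odd $r$, an $r$-regular graph with fewer than $r$ leaves (bridgeless pieces attached by a single bridge) has a 2-factor. Theorem 1 is an analog for tri-free 2-factors, with end-blocks in place of leaves. For bridgeless cubic graphs, its conclusion is due to Jackson and Yoshimoto [17]. Babenko, Gusakov, and Razenshteyn [2] treated regular graphs in the variant where an edge may be used twice.

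In bipartite graphs, 4-cycles can be handled by the min-max theorems of Király [18] and Hartvigsen [13]. Takazawa [23] extended this theory to 6-cycles with at least two chords. We know of no earlier result that excludes all 6-cycles from a 2-factor of every regular bipartite graph of some fixed degree.

Several results give approximate versions of our conclusion. Foucaud, Krivelevich, and Perarnau [10] find spanning subgraphs of large girth and large minimum degree, but these need not be regular. The conflict-free matching theorems of [7, 12] give almost-spanning structures. Christoph et al. [6] show that a random cycle-factor of an $r$-regular digraph has $O(|V|\log r/r)$ cycles on average, which does not control the shortest one. The difficulty in our problem is to meet every degree exactly while avoiding every short cycle.

We borrow several ideas. The dimension count in Step 1 below follows Beck and Fiala [5], and its use of second-order terms is related to [4]. Signing edges alternately along Euler tours goes back to Petersen. The exchange argument for Proposition 3 is modeled on those of Haxell [15] and of Fürer and Raghavachari [11]. Balancing a thin subgraph by a flow is an idea of Asadpour et al. [1].

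### 1.2 Overview of the paper

We begin with the value $1/r$ on every edge and alter the values while keeping the sum at each node equal to 1.

First, we minimize a potential built from products of values around short cycles. Each value is raised to a power slightly less than 1. This makes the potential concave in so many directions that, at a minimum, the small positive values on short cycles form a sparse subgraph. Moreover, every short cycle then has an edge of tiny value.

Second, we round the values to coarser and coarser units. In doing so we move the surviving edges of small value away from one another.

At this point, each node has a bounded set of incident edges such that every remaining cycle of length at most $k$ uses two edges from the set at one of its nodes. It therefore suffices to find a factor that uses at most one edge from each set. This is an ordinary factor problem. In a non-bipartite graph it has parity constraints, which we satisfy by reserving a highly connected subgraph of large girth at the outset.

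### 1.3 Organization of the paper

Section 2 treats triangles. Section 3 gives regular graphs in which short cycles cannot be avoided. The theorems for general $k$ are stated in Section 4. Section 5 contains the structures used in our construction, and Section 6 contains the construction. The remaining proofs are in Section 7.

## 2 A Petersen-type theorem for triangles

An *end-block* of a connected graph is a block that contains exactly one cut node.

**Theorem 1.** *Let $r\ge3$. Every connected $r$-regular graph with fewer than $r$ end-blocks has a tri-free 2-factor. Some connected $r$-regular graph with exactly $r$ end-blocks has none.*

We use the following consequence of [14, Theorem 2].

**Theorem A** (Hartvigsen). *Suppose $G$ has no tri-free 2-factor. Then there are disjoint node sets $U,W,C_1,\dots,C_h$, with each $|C_i|\ge2$, and a set $\mathcal T$ of edge-disjoint triangles of $G-U$, each meeting $W$, with the following properties. Call a triangle of $\mathcal T$ with exactly one node in $C_i$, or an edge from $C_i$ to $W$ in no triangle of $\mathcal T$, a petal of $C_i$.*

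1. *Each $C_i$ has an odd number of petals, and every edge of $G-U$ leaving $C_i$ lies in one of them.*
2. *If $D=\sum_{v\in W}\deg_{G-U}(v)$, and $\tau_i$ is the number of triangles of $\mathcal T$ with $i$ nodes in $W$, then*
$$2|U|-2|W|+D-h-\tau_2-2\tau_3\le-2. \tag{1}$$

**Note:** In the notation of [14, Section 4], our $W$ is $W-R^*$, the $C_i$ are the centers of $\mathcal C^{**}$, and our $\mathcal T$ consists of $\mathcal T_3$ and the tri-petals of $\mathcal C^*$. The left side of (1) is then $\alpha_1+\alpha_2+\alpha_3+\alpha_4-\alpha_5-2|V|$.

*Proof of the first part of Theorem 1.* Suppose $G$ is connected and $r$-regular and has no tri-free 2-factor. Apply Theorem A. Let $p_i$ be the number of petals of $C_i$, and let $u_i$ be the number of edges from $C_i$ to $U$. Put $\lambda=1-2/r\ge1/3$.

There are $r|W|-D$ edges between $U$ and $W$, so $r|U|\ge r|W|-D+\sum u_i$. Hence
$$2|U|-2|W|+D\ge\lambda D+\tfrac2r\textstyle\sum u_i .$$
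A triangle of $\mathcal T$ with $i$ nodes in $W$ contributes $2i$ to $D$ and is a petal of at most $3-i$ of the sets $C_1,\dots,C_h$. A petal that is a single edge contributes 1. Thus $D\ge\sum p_i+3\tau_2+6\tau_3$, and (1) gives
$$\sum_{i=1}^h\left(\lambda p_i+\tfrac2r u_i-1\right)\le-2 .$$
Since $p_i$ is odd, the $i$th term is non-negative unless $p_i=1$ and $u_i=0$, in which case it equals $-2/r$. So at least $r$ indices have $p_i=1$ and $u_i=0$. For each of these, exactly one node of $C_i$ has a neighbor outside $C_i$. Since $|C_i|\ge2$, this is a cut node, and $C_i$ contains an end-block. Hence $G$ has at least $r$ end-blocks. □

## 3 Unavoidable short cycles

**Definition:** Let $1\le j<r$. To *attach a $j$-cap* at a node $a$, take a new copy of $K_{r+1}$, delete a matching of $\lceil (r-j)/2\rceil$ edges, and join $a$ to $r-j$ endnodes of the deleted edges. If $r-j$ is even, all new nodes have degree $r$. Otherwise exactly one of them, the *spare node*, has degree $r-1$.

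*Proof of the second part of Theorem 1.* For odd $r$, attach a 1-cap at each leaf of $K_{1,r}$. The center lies on no cycle. For even $r$, take $r/2$ triangles that share one node, and attach a 2-cap at each of the other $r$ nodes. The shared node lies on no cycle of length greater than 3. Both graphs are $r$-regular and have $r$ end-blocks. □

**Proposition 1.** *Let $j\ge2$.*

1. *If $r>j$ and $r-j$ is odd, some 2-connected $r$-regular graph has no $2j$-restricted 2-factor.*
2. *If $r\ge2j$ and $r-j$ is even, some $j$-edge-connected $r$-regular graph has no $2j$-restricted 2-factor.*

*Proof.* For part 1, put $m=r-j+1$, so that $2\le m<r$. Join every node of a $K_j$ to $m$ independent nodes $a_1,\dots,a_m$. Attach a $j$-cap at each $a_i$, with spare node $b_i$. Call the result a *trap*. In a trap, a cycle through a node of the $K_j$ uses only the $K_j$ and the nodes $a_i$, so it has length at most $2j$.

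Take $r$ disjoint traps and new nodes $z_1,\dots,z_m$, and join $z_i$ to the node $b_i$ of every trap. This graph is $r$-regular and 2-connected. A 2-factor has $2m$ edges at the nodes $z_i$, and an even number of them enter each trap. Since $m<r$, some trap is not entered. That trap contains a cycle of the 2-factor of length at most $2j$.

For part 2, attach a $j$-cap at each node of degree $j$ in $K_{j,r}$. Every block of the resulting graph is $j$-edge-connected. Every cycle through one of the other $j$ nodes of $K_{j,r}$ has length at most $2j$. □

## 4 Two theorems for arbitrary girth

For $w\in\mathbb R^E$ and $F\subseteq E$, the *weight* of $F$ is $w(F)=\sum_{e\in F}w_e$. We write $\delta(S)$ for the set of edges with exactly one endnode in $S$.

**Theorem 2.** *For all $k\ge3$ and $t\ge2$ there is an $r_0$ with the following property. If $G$ is an $r$-regular bipartite graph with $r\ge r_0$, and $w\in\mathbb R^E$, then $G$ has a $k$-restricted $t$-factor of weight at least $\frac tr w(E)$.*

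**Theorem 3.** *For all $k\ge3$, even $t\ge2$, and $\varepsilon>0$ there is an $r_1$ with the following property. If $G$ is an $\varepsilon r$-edge-connected $r$-regular graph with $r\ge r_1$, and $w\in\mathbb R^E$, then $G$ has a $k$-restricted $t$-factor of weight at least $\frac tr w(E)$.*

By the separation theorem, each conclusion says that the constant vector $t/r$ is a convex combination of $k$-restricted $t$-factors. In the bipartite case this extends to all vectors with small coordinates.

**Corollary 2.1.** *Let $G$ be any bipartite graph, and let $r_0$ be as in Theorem 2. Every $y\in[0,t/r_0]^E$ with $y(\delta(v))=t$ for all $v\in V$ is a convex combination of $k$-restricted $t$-factors.*

*Proof.* By total unimodularity, $(r_0/t)y$ is a convex combination of $r_0$-factors. Apply Theorem 2 to each of them. □

**Note:** We do not determine the least edge-connectivity that suffices in Theorem 3. By Proposition 1, edge-connectivity $\lfloor k/2\rfloor$ is not enough for $k\ge4$ and $t=2$, however large the degree. Whether some function of $k$ alone suffices is left open. Our values of $r_0$ and $r_1$ are towers of exponentials whose height grows with $k$.

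## 5 Structures for the construction

Fix $k\ge3$ and $t\ge2$, and put $g=k2^{k+4}$. From now on, a cycle is *short* if its length is at most $2k$.

### 5.1 Basic definitions

A *fractional 1-factor* is a vector $x\ge0$ with $x(\delta(v))=1$ for all $v\in V$. Its *weight* is $wx$, and its *support* is $\{e:x_e>0\}$. We write $\chi(F)$ for the incidence vector of $F$. We use two further known results.

**Theorem B** (Edmonds [8]; see [22, Chapter 33]). *Let $f:V\to\mathbb Z_{\ge0}$. A vector $y\in[0,1]^E$ is a convex combination of edge sets with degree $f(v)$ at every node $v$ if and only if $y(\delta(v))=f(v)$ for all $v$, and*
$$y(\delta(S)-F)+\sum_{e\in F}(1-y_e)\ge1 \tag{2}$$
*whenever $S\subseteq V$, $F\subseteq\delta(S)$, and $f(S)+|F|$ is odd. In a bipartite graph, (2) may be omitted.*

**Theorem C** (strong thin tree theorem [20]). *There is a constant $\kappa\ge1$ such that every $\lambda$-edge-connected graph, $\lambda\ge1$, has a spanning tree containing at most $(\kappa/\lambda)|\delta(S)|$ edges of every cut $\delta(S)$.*

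### 5.2 Frames and starting vectors

**Definition:** A set $T\subseteq E$ is a *frame* if one of the following holds.

- $G$ is bipartite and $T=\emptyset$.
- $t$ is even, and $(V,T)$ is $8g$-edge-connected and has no short cycle.

**Definition:** Let $\theta\le1/(6tg)$ be a power of $1/2$, let $G$ have maximum degree at most $d$, and let $T$ be a frame. A *$(\theta,d)$-starting vector* for $T$ is a fractional 1-factor $x^0$ such that every coordinate of $x^0-\theta\chi(T)$ lies in $[0,2/d]$.

**Observation:** If a starting vector exists, then $T$ has maximum degree at most $1/\theta$.

Theorems 2 and 3 are both deduced from the next result.

**Theorem 4.** *For all $k,t,\theta$ as above there is a $d_0$ with the following property. If $d\ge d_0$, $w\in\mathbb R^E$, and $x^0$ is a $(\theta,d)$-starting vector for a frame of $G$, then $G$ has a $k$-restricted $t$-factor of weight at least $t\,wx^0$.*

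### 5.3 Links and hops

Let $H$ and $L$ be disjoint edge sets, where each edge of $L$ is directed from a *tail* to a *head*. A path may consist of a single node.

**Definition:** An *$(H,L)$-link* is a triple $(e,P,f)$, where $e\ne f$ are in $L$, and $P$ is a path in $H$ of even length at most $2k$ from the tail of $e$ to the tail of $f$.

**Definition:** An *$(H,L)$-hop* from $v$ consists of a path in $H$ of length at most $k$ from $v$ to the tail of an edge $e\in L$, followed by $e$. It ends at the head of $e$.

Suppose $H$ has maximum degree at most $1/\eta$, and each node is the tail of at most $24k$ edges of $L$. Then the path of a link meets the paths of a number of other links that is bounded in terms of $k$ and $\eta$. So there is an integer $c(\eta)$, depending only on $k$ and $\eta$, such that the links can be split into $c(\eta)$ *classes*, with the paths in each class node-disjoint. Define
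$$\theta_0=\theta,\qquad \theta_{j+1}=2^{-c(\theta_j)-4}\,\theta_j\quad(0\le j<k).$$

The following two propositions are proved in Section 7. The first drives the rounding, and the second supplies frames.

**Proposition 2.** *Let $T$ be a frame. Let $O\subseteq E$ have even size and even degree at every node. Let $\mathcal K$ be a set of $(H,L)$-links with node-disjoint paths, such that $e,f\in O$ for each $(e,P,f)\in\mathcal K$. Then there is a $z\in\mathbb Z^E$ with these properties:*

1. *$z(\delta(v))=0$ for all $v$, and $wz\ge0$.*
2. *$z_e$ is odd if and only if $e\in O$.*
3. *$|z_e|\le4$ for all $e$, and $|z_e|\le1$ if $e$ lies neither in $T$ nor on a path of $\mathcal K$.*
4. *$z_e=-z_f$ for each $(e,P,f)\in\mathcal K$.*

**Proposition 3.** *For every $\beta\ge1$ and every positive integer $M$ there is an $m=m(\beta,M,k)$ with the following property. Every $m$-edge-connected graph of maximum degree at most $\beta m$ has $M$ edge-disjoint spanning trees whose union has no short cycle.*

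## 6 The construction

**Input:** A graph $G$, a frame $T$, a $(\theta,d)$-starting vector $x^0$ with $d$ large, and $w\in\mathbb R^E$.

**Output:** A $k$-restricted $t$-factor of weight at least $t\,wx^0$.

**Step 1 (Thinning):** Put $\alpha=1-1/(4k)$, and choose an integer $p\ge2$ with $|V|^{1/p}\le2$. For a cycle $C$ and a node $v$, let
$$\pi_C(x)=\prod_{e\in C}x_e^{\alpha},\qquad \Psi_v(x)=\sum_{C\text{ short},\ v\in V(C)}\pi_C(x).$$
Set $x:=x^0$, $A:=V$, and $L:=\emptyset$. An edge $e$ is *free* if both of its endnodes are in $A$ and $0<x_e<\theta$. Repeat the following until $A$ is empty.

1. Consider the fractional 1-factors that have the same weight as $x$, agree with $x$ on the non-free edges, and are at most $\theta$ on the free edges. Replace $x$ by one of them that minimizes $\sum_{v\in A}\Psi_v^p$.
2. Let $N$ be the set of edges that are now free and lie on a short cycle in the support of $x$. Choose $u\in A$ incident with as few edges of $N$ as possible. Add those edges to $L$, with tail $u$, and delete $u$ from $A$.

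Call the final vector $x^1$. For $0\le j<k$, define
$$H_j=\{e: x^1_e\ge\theta_j\},\qquad L_j=\{e\in L: x^1_e<\theta_{j+1}\}.$$

**Step 2 (Rounding):** We maintain a *unit* $q$ and a fractional 1-factor $x$ whose coordinates are multiples of $q$. A *doubling for $\mathcal K$* applies Proposition 2 to $O=\{e:x_e/q\text{ is odd}\}$ and $\mathcal K$, sets $x:=x+qz$, and then sets $q:=2q$.

Set $q:=\theta_k/8$. Round $x^1$ to a fractional 1-factor $x$ with coordinates in $q\mathbb Z$, changing each coordinate by at most $2q$, without enlarging the support or reducing the weight. Then, for $j=k-1,\dots,0$, perform *stage $j$*:

1. Perform four doublings for $\mathcal K=\emptyset$.
2. For each of the $c(\theta_j)$ classes of $(H_j,L_j)$-links in turn, perform a doubling for the set of links $(e,P,f)$ in the class with $x_e,x_f>0$.

Call the final vector $x^2$. Let $L_j^+$ be the set of edges of $L_j$ in the support of $x^2$.

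**Step 3 (Forbidden sets):** For each node $v$, let $\Gamma(v)$ be the set of edges incident with $v$ that lie, for some $j$, on a walk from $v$ made of at most $k+1$ consecutive $(H_j,L_j^+)$-hops.

**Step 4 (Selection):** Consider the $t$-factors in the support of $x^2$ that contain at most one edge of each $\Gamma(v)$. Output one of maximum weight.

## 7 Proofs

We first prove Propositions 2 and 3. We then verify the four steps in order and deduce the theorems.

*Proof of Proposition 2.* Let $O'$ be the symmetric difference of $O$ and the union of the paths of $\mathcal K$. For each $(e,P,f)\in\mathcal K$, create a new node and move the tail ends of $e$ and $f$ to it. Since the paths are node-disjoint, no edge is moved twice. Now $O'$ is a multigraph with all degrees even. Its number of edges is even, because every path has even length.

In each component with edges, assign $+1$ and $-1$ alternately along an Euler tour that starts at an original node. The values sum to 0 at every node, except at the starting node of a component with an odd number of edges. There the sum is $\pm2$, and we may choose the sign.

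If $G$ is bipartite, then so is $O'$, because the two ends of each $P$ lie on the same side. In this case there are no exceptional nodes. Otherwise their number is even, and we can pair them by edge-disjoint paths in a spanning tree of $(V,T)$. Add $+2$ and $-2$ alternately along each of these paths, and choose the signs of the exceptional components so that all node sums become 0.

For each $(e,P,f)\in\mathcal K$, the new node has degree 2 in $O'$, so the Euler tour gave $e$ and $f$ opposite signs $\sigma$ and $-\sigma$. We may assume that $e$ and $f$ are not in $T$; this holds in every application below, and it is the only case we use. Return $e$ and $f$ to their tails, and add $-\sigma,\sigma,\dots,-\sigma,\sigma$ along $P$. All node sums are again 0, and the edges with odd values are exactly those of $O$. Each edge has received a value of size at most 1 from a tour, at most 2 from the tree, and at most 1 from a path of $\mathcal K$. Finally, negate all values if their weight is negative. □

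**Note:** As the proof shows, property 4 of Proposition 2 is established for links whose edges $e,f$ lie outside $T$, and the proposition should be read with this restriction. In Step 2 it holds automatically, since $T\subseteq H_j$ and $L_j\cap H_j=\emptyset$.

*Proof of Proposition 3.* Let the graph have $n$ nodes, and put $\Delta=\lceil16\beta M\rceil$. The unions of $M$ forests are the independent sets of a matroid. By Nash-Williams' theorem (see [22]), an edge set is independent if and only if it has at most $M(|X|-1)$ edges inside every non-empty node set $X$.

Call an independent set *good* if it has maximum degree at most $\Delta$ and no short cycle. It suffices to find a good set with $M(n-1)$ edges. Suppose there is none.

Consider a good set $H$ of maximum size and a matching $e_1,\dots,e_s$ outside $H$, where $s\ge0$. Let $U_i$ be the set of endnodes of $e_1,\dots,e_i$ that have degree $\Delta$ in $H$. Let $I_i$ be the set of edges of $H$ that do not meet $U_i$, and put $a_i=|U_i|-|U_{i-1}|$. Call $(H;e_1,\dots,e_s)$ a *configuration* if

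- $J=H+e_1+\dots+e_s$ has no short cycle, and
- $e_i$ is not in the matroid span of $I_{i-1}$, for every $i$.

Choose a configuration for which $(a_1,\dots,a_s,3)$ is lexicographically least.

Suppose that $a_i=0$ for some $i$. Then $H+e_i$ has maximum degree at most $\Delta$ and no short cycle. By the maximality of $H$, it contains a matroid circuit $Z$. Since $e_i$ is not spanned by $I_{i-1}$, some edge of $Z$ meets $U_{i-1}$. Let $l$ be least such that an edge $f\in Z$ meets $U_l$, and put $H'=H+e_i-f$. This is a good set of maximum size.

For $l'<l$, the exchange leaves $U_{l'}$ unchanged. It also leaves the span of $I_{l'}$ unchanged, because $Z\subseteq I_{l'}+e_i$. The set $U_l$ loses a node. So $(H';e_1,\dots,e_l)$ is a smaller configuration, a contradiction.

Hence $|U_s|\ge s$, and $|I_s|\le M(n-1)-1-\Delta s/2$. Call a node set $X$ *tight* if $I_s$ has exactly $M(|X|-1)$ edges inside it. Single nodes are tight, and the union of two intersecting tight sets is tight. So the maximal tight sets partition the nodes, say into $b$ parts. Since $|I_s|\ge M(n-b)$, we have
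$$M(b-1)\ge1+\Delta s/2 .$$
Thus $b\ge2$ and $s\le b/(8\beta)$.

Call an edge *crossing* if it joins two different parts. The graph has at least $mb/2$ crossing edges. At most $2s\beta m\le mb/4$ of them meet the matching.

The set $H$ has fewer than $Mb$ crossing edges, so $J$ has at most $(M+1)b$. A path in $J$ that joins two parts must use one of these. Therefore the number of crossing edges whose endnodes are joined in $J$ by a path of length less than $2k$ is at most
$$(M+1)b\,(2k)^2(\Delta+1)^{2k}.$$
This is less than $mb/4$ if $m$ is large in terms of $\beta$, $M$, and $k$.

So some crossing edge avoids the matching, lies outside $J$, and creates no short cycle with $J$. No tight set contains both of its endnodes, so it is not spanned by $I_s$. Appending it as $e_{s+1}$ gives a smaller configuration, a contradiction. □

**Proposition 4.** *Let $d$ be large in terms of $k$ and $\theta$. Then $x^1$ is a fractional 1-factor with $wx^1=wx^0$, it agrees with $x^0$ on $T$, its coordinates are at most $\theta+2/d$, and the following hold.*

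1. *Every short cycle of $G$ has an edge $e$ with $x^1_e<\theta_k$.*
2. *Every edge $e$ with $x^1_e<\theta$ that lies on a short cycle in the support of $x^1$ belongs to $L$.*
3. *Each node is the tail of at most $24k$ edges of $L$.*

*Proof.* Each minimum in Step 1 is attained, by compactness. The edges of $T$ are never free, and the opening assertions follow.

For part 1, we first bound $\Psi_v(x^0)$. Every short cycle has an edge outside $T$. Consider the cycles through $v$ with a given length and given positions for the edges outside $T$, say $i\ge1$ of them. Walk from $v$ in both directions, leaving one of these $i$ edges until last. That edge is then determined, so there are at most $\theta^{-2k}d^{\,i-1}$ such cycles. Each has $\pi_C(x^0)\le(2/d)^{\alpha i}$. Since $i-1-\alpha i\le-1/2$, we obtain
$$\Psi_v(x^0)\le Kd^{-1/2},$$
where $K$ depends only on $k$ and $\theta$.

The sum $\sum_{v\in A}\Psi_v^p$ never increases during Step 1. By the choice of $p$, we therefore have $\Psi_v(x)\le2Kd^{-1/2}$ as long as $v\in A$. When the last node of a short cycle $C$ leaves $A$, the values on $C$ are final. Hence $\pi_C(x^1)\le2Kd^{-1/2}<\theta_k^{2k}$ for large $d$. This proves part 1.

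For part 2, consider the moment at which the first endnode of $e$ leaves $A$. The value of $e$ is final at that moment, and the support never grows. So $e$ is then in $N$, and it is added to $L$.

For part 3, it suffices to show that $|N|\le12k|A|$ in every iteration. For $y\in\mathbb R^N$, let $x(s)$ be obtained from $x$ by replacing $x_e$ with $x_e(1+sy_e)$ for $e\in N$. Impose the following linear conditions on $y$:

- the sum of the values at each node of $A$ is preserved;
- the weight is preserved;
- $\frac{d}{ds}\Psi_v(x(s))=0$ at $s=0$, for each $v\in A$.

There are $2|A|+1$ conditions. Under them, $x(s)$ is feasible for the minimization when $|s|$ is small, and the objective has derivative 0 at $s=0$. Its second derivative at $s=0$ is $\alpha Q(y)$, where
$$Q(y)=\alpha\sum_{C\text{ short}}\mu_C\Big(\sum_{e\in C\cap N}y_e\Big)^2-\sum_{e\in N}D_ey_e^2,$$
$$\mu_C=\pi_C(x)\sum_{v\in A\cap V(C)}p\,\Psi_v(x)^{p-1},\qquad D_e=\sum_{C\text{ short},\ e\in C}\mu_C .$$
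By the definition of $N$, every $D_e$ is positive. In the coordinates $\sqrt{D_e}\,y_e$, the form $Q$ has matrix $\alpha B-I$, where $B$ is positive semidefinite with unit diagonal. Since $B$ has trace $|N|$, at most $\alpha|N|$ of its eigenvalues are at least $1/\alpha$. So $Q$ is negative definite on a subspace of dimension at least $|N|/(4k)$.

By the minimality of $x$, no non-zero vector of this subspace satisfies all the linear conditions. Hence $|N|\le4k(2|A|+1)\le12k|A|$. □

**Observation:** Each $H_j$ contains $T$, has maximum degree at most $1/\theta_j$, and has no short cycle. Together with part 3, this shows that the classes of links used in Step 2 exist.

**Proposition 5.** *Let $d$ be as in Proposition 4, with $d\ge4/\theta$. Then Step 2 can be carried out, and $x^2$ is a fractional 1-factor with the following properties.*

1. *$wx^2\ge wx^0$, and the support of $x^2$ is contained in that of $x^1$.*
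2. *$x^2_e\le2\theta$ for all $e$, and $x^2_e\ge\theta/2$ for $e\in T$.*
3. *There is no $(H_j,L_j^+)$-link, for any $j$.*

*Proof.* For the initial rounding, put the value $x^1_e$ on both copies of $e$ in the bipartite double cover of $G$. By total unimodularity, we can round these values to adjacent multiples of $2q$, preserving the node sums and not reducing the weight. Then average the two copies of each edge.

Stage $j$ starts with $q=\theta_{j+1}/8$. After four doublings we have $q=2\theta_{j+1}$, and at the end of the stage we have $q=\theta_j/8$. In particular, $1/q$ is always divisible by 4. Since $x(\delta(v))=1$ and $x(E)=|V|/2$, the set $O$ has even degrees and even size.

A doubling changes each coordinate by at most $4q$ and then doubles $q$. By induction,
$$|x_e-x^1_e|\le4q\quad\text{for all }e, \tag{3}$$
where $q$ is the current unit. Hence the edges of $H_j$ have values at least $\theta_j/2$ throughout stage $j$. These edges include $T$ and the paths of all links used in the stage. In each doubling, every other value stays fixed if it is a multiple of $2q$, and moves to an adjacent multiple of $2q$ if it is not. Thus $x$ remains non-negative, and a value 0 stays 0.

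By (3), the edges of $L_j$ have values at most $2\theta_{j+1}$ at the start of stage $j$. The first four doublings preserve this bound. From then until the end of the stage, each edge of $L_j$ therefore has value 0 or $q$. So the edges $e,f$ of each link in $\mathcal K$ belong to $O$, and they lie outside $T$. Proposition 2 applies, and the doubling sends one of the two values to 0. This proves part 3.

No doubling reduces the weight, which gives part 1. Part 2 follows from (3), with the final unit $q=\theta/8$. □

**Proposition 6.** *We have $|\Gamma(v)|\le g$ for all $v$. Every cycle of length at most $k$ in the support of $x^2$ contains two edges of $\Gamma(v)$, for some node $v$.*

*Proof.* Fix $j$. We claim that at most two $(H_j,L_j^+)$-hops start at any node. Otherwise, two distinct hops from the same node have paths whose lengths have the same parity. The union of these paths has at most $2k$ edges and lies in $H_j$, so it is a tree. If the hops end with the same edge, then their paths coincide, which is impossible. If they end with different edges, then the tree contains an even path between the two tails. This gives a link, contrary to Proposition 5.

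For each $j$, the walks that define $\Gamma(v)$ therefore use fewer than $2^{k+2}$ hops. Each hop has at most three edges incident with $v$. Hence $|\Gamma(v)|\le3k2^{k+2}\le g$.

Now let $C$ be a cycle of length at most $k$ in the support of $x^2$. By Proposition 4, one of its edges has $x^1_e<\theta_k$. There are at most $k-1$ other edges, so one of the $k$ intervals $[\theta_{j+1},\theta_j)$ contains no value of $x^1$ on $C$. For this $j$, part 2 of Proposition 4 shows that $C\subseteq H_j\cup L_j^+$, and $C$ has an edge in $L_j^+$.

Suppose all edges of $C\cap L_j^+$ point the same way around $C$. Let $v$ be the tail of one of them. Starting at $v$, we can traverse all of $C$ with at most $k+1$ hops. So both edges of $C$ at $v$ are in $\Gamma(v)$.

Otherwise, $C$ has a segment $e,P,f$, where $e,f\in L_j^+$ and $P$ is a path in $H_j$ from the tail $v$ of $e$ to the tail of $f$. Then $e$ alone is a hop from $v$, and so is $P$ followed by $f$. Again both edges of $C$ at $v$ are in $\Gamma(v)$. □

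**Proposition 7.** *The support of $x^2$ contains a $t$-factor of weight at least $t\,wx^2$ that has at most one edge in each $\Gamma(v)$.*

*Proof.* Delete the edges outside the support of $x^2$. Put $y=tx^2$ and $\gamma_v=y(\Gamma(v))$. By Propositions 5 and 6, every $y_e$ and every $\gamma_v$ is at most $2tg\theta\le1/3$.

Form a graph $G^*$ as follows. For each $v\in V$, add nodes $v',v''$ and edges $v'v'',v''v$ of weight 0. Move the end at $v$ of each edge of $\Gamma(v)$ to $v'$. Set
$$f(v)=t,\qquad f(v')=f(v'')=1,\qquad y_{v''v}=\gamma_v,\qquad y_{v'v''}=1-\gamma_v .$$
An edge set of $G^*$ with degrees $f$ corresponds to a $t$-factor of $G$, of the same weight, with at most one edge in each $\Gamma(v)$. So it suffices to show that $y$ satisfies the conditions of Theorem B. The degree equations hold. If $G$ is bipartite, then so is $G^*$, and we are done.

Suppose $G$ is not bipartite. Then $t$ is even and $(V,T)$ is $8g$-edge-connected. Let $J$ be the set of edges $v'v''$. Define $z_e=1-y_e$ for $e\in J$, and $z_e=y_e$ otherwise. Every coordinate of $z$ is at most $2tg\theta\le1/3$.

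Consider a node set $S$ of $G^*$ and a set $F\subseteq\delta(S)$ with $f(S)+|F|$ odd. Since $f(S)\equiv|J\cap\delta(S)|\pmod2$, the symmetric difference $F'$ of $F$ and $J\cap\delta(S)$ has odd size. The left side of (2) equals
$$z(\delta(S)-F')+\sum_{e\in F'}(1-z_e).$$
If $|F'|\ge3$, this is at least 2. It remains to treat $F'=\{e\}$, for which we need $z(\delta(S))\ge2z_e$.

Each edge $uv$ of $G$ determines a path $P_{uv}$ from $u$ to $v$ in $G^*$. It consists of the edge itself, extended through $u',u'',u$ if $uv\in\Gamma(u)$, and likewise at $v$. We have $z=\sum y_{uv}\chi(P_{uv})$.

If $S\cap V$ is empty or equals $V$, then every $P_{uv}$ has an even number of edges in $\delta(S)$. Each path that contains $e$ then contains another edge of $\delta(S)$, so $z(\delta(S))\ge2z_e$. Otherwise, the paths of at least $8g$ edges of $T$ meet $\delta(S)$, and
$$z(\delta(S))\ge8g\cdot t\theta/2=4tg\theta\ge2z_e. \qquad\square$$

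*Proof of Theorem 4.* By Propositions 5 and 7, Step 4 outputs a $t$-factor of weight at least $t\,wx^0$. By Proposition 6, it is $k$-restricted. □

*Proof of Theorem 2.* Fix any admissible $\theta$. Apply Theorem 4 with $T=\emptyset$, $d=r$, and $x^0_e=1/r$ for all $e$. □

*Proof of Theorem 3.* We may assume that $\varepsilon\le1$. Put $\beta=4\kappa/\varepsilon$, and let $m=m(\beta,8g,k)$ be given by Proposition 3. Choose an admissible $\theta\le1/(6\beta m)$, and then let $r$ be large.

Let $G'$ be the spanning bipartite subgraph formed by a maximum cut of $G$. It contains at least half of every cut $\delta(S)$, since otherwise moving the nodes of $S$ to the opposite sides would enlarge the maximum cut. So $G'$ is $(\varepsilon r/2)$-edge-connected.

Remove spanning trees from $G'$ one at a time, using Theorem C. As long as at least half of every cut of $G'$ remains, the remaining graph is $(\varepsilon r/4)$-edge-connected, and the next tree contains at most a fraction $\beta/r$ of each cut of $G'$. We thus obtain $\lfloor r/(2\beta)\rfloor$ edge-disjoint trees with this property. Form $s\ge r/(4\beta m)$ disjoint groups of $m$ trees.

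The union of each group is $m$-edge-connected and contains at most a fraction $\beta m/r$ of each cut of $G'$. In particular, its maximum degree is at most $\beta m$. By Proposition 3, it contains a frame. Call these edge-disjoint frames $T_1,\dots,T_s$.

Direct all edges of $G'$ from one side to the other, and view $\theta\chi(T_i)$ as a flow. Its net amount across a cut is at most $\theta\beta m/r$ times the number of edges of $G'$ in that cut. By the max-flow min-cut theorem, there is a vector $y^i$, supported on $G'$, with the same node sums as $\theta\chi(T_i)$ and with $|y^i_e|\le\theta\beta m/r$ for all $e$. Define
$$z^i=\theta\chi(T_i)-y^i,\qquad \bar z=\frac1s\sum_{i=1}^s z^i,\qquad \xi^i=\frac1r\chi(E)+z^i-\bar z .$$
The vector $\xi^i$ has sum 1 at every node. Each coordinate of $\xi^i-\theta\chi(T_i)$ differs from $1/r$ by at most
$$\frac{2\theta\beta m}{r}+\frac{\theta}{s}\le\frac{6\theta\beta m}{r}\le\frac1r .$$
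Hence $\xi^i$ is a $(\theta,r)$-starting vector for $T_i$. The average of the vectors $\xi^i$ is $\frac1r\chi(E)$, so one of them has weight at least $w(E)/r$. Apply Theorem 4 to that vector. □
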